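\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Limits of Energy-efficient EPON: an Order-optimal Deterministic Lossless Sleep Protocol and its Worst-case Analysis at Full Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optical network units (ONUs) of an Ethernet Passive Optical Network (EPON) save energy by sleeping, but a sleeping ONU cannot be reached by the optical line terminal (OLT) and its buffer keeps filling. We determine, up to a constant factor, the least worst-case power that a deterministic lossless sleep protocol can achieve at full load. In our model, control messages are free and the up-stream traffic is an arbitrary fluid whose total rate never exceeds the link rate. Each of the $N$ ONUs predicts its own arrivals exactly for $\tau$ time units, one unit being the transmission time of a full buffer. The optimal power above the sleep floor is then $\Theta(\log^2M/\log\log M)$, where $M=16+N/(1+\tau)$. The lower bound covers ONU-assisted and OLT-assisted protocols alike, and a new protocol in which the OLT and the ONUs cooperate attains it. It follows that, without prediction, the optimal competitive ratio against an offline schedule with the same buffers is $\Theta(\log^2N/\log\log N)$, and that bounded power requires a horizon linear in $N$. At any fixed load below one, a constant competitive ratio is achievable without prediction.
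\end{abstract}

\section{Introduction}
Access networks account for much of the power drawn by the Internet. In an Ethernet Passive Optical Network (EPON), most of this power goes to the Optical Network Units (ONUs), which share one up-stream link to an Optical Line Terminal (OLT) \cite{dd}. An ONU saves energy by switching off its transceiver. Since every wake-up has a price, it should sleep for long periods and send large batches. However, its buffer is finite, several buffers may fill together, and the OLT cannot call a sleeping ONU when the link falls idle. How much energy these obstacles must cost is the basic question behind the design of sleep protocols.

In OLT-assisted protocols the OLT fixes the sleep durations, whereas in ONU-assisted protocols each ONU chooses its own. Both families are reviewed in \cite{dd,drd}. Dutta and Das \cite{dd} proposed the ONU-assisted protocol OSMP-EO, in which an ONU predicts when its buffer will fill and wakes in time to avoid a packet drop. They calculated its energy-efficiency for Poisson traffic, fixed grants and ideal prediction, a setting in which the ONUs do not interact. Dutta, Roy and Das \cite{drd} observed that independently chosen wake-ups collide, and added a low-power receiver through which the OLT can wake an ONU. These works evaluate particular protocols. They leave open what the best protocol achieves on a shared link, and how much prediction it needs.

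The closest mathematical results concern the cup game, in which one unit of data is spread over $N$ queues in every step and the scheduler removes one unit from a queue of its choice. The optimal deterministic backlog is $\Theta(\log N)$ \cite{ds,adler}, also when the queues are known only up to a constant additive error \cite{jkl}. Randomization is studied in \cite{bfk}, and lookahead with speedup in \cite{yrt}. In all these games the scheduler may serve any queue at any time, which is exactly what sleep forbids. Chlebus \emph{et al.} \cite{chlebus} treat adversarial traffic among stations that switch off, but they cap the number of active stations and their queue bounds are polynomial in $N$. Bender \emph{et al.} \cite{realloc} bound the number of rescheduled appointments when a schedule has constant-factor slack. The value of lookahead in heavy traffic was shown for a single queue in \cite{ssx}.

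In this paper, we find the order of the optimal worst-case power at and near full load, for every $N$ and every prediction horizon (Theorem~\ref{main}). The result concerns deterministic lossless protocols, fluid traffic and free control messages. To our knowledge it is the first tight bound for a shared link with finite buffers and unreachable sleepers. Without prediction, the cup game suggests a power of order $\log N$. We prove that the true order is $\log^2N/\log\log N$. Both halves of the proof use a standard cup game idea \cite{ds,adler}, that the volume above a level falls geometrically with the level. The new part of the lower bound forces many groups of ONUs to keep waking at the same time. The new part of the upper bound lets one waiting line protect about $\log\log N$ buffer levels.

The remaining sections are arranged as follows. Section~\ref{model} gives the model and the theorems, and Section~\ref{prot} describes the protocol. Its buffer occupancy and power are calculated in Sections~\ref{buf} and \ref{pow}. Section~\ref{low} proves the lower bound. Section~\ref{disc} discusses the consequences, and Section~\ref{conc} concludes.

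\section{Model formulation and description}\label{model}
We consider the up-stream traffic of $N$ ONUs. Units are chosen so that each buffer has size $1$ and the link has rate $1$. Logarithms are to base $2$. We make the following assumptions.
\begin{itemize}
\item Fluid arrives at $ONU_i$ at a piecewise constant rate $a_i(t)\ge0$, $t\ge0$. The traffic has \emph{load} $\rho\le1$ if $\sum_ia_i(t)\le\rho$ for all $t$. It is otherwise arbitrary. ONUs that never slept could carry such traffic without queueing.
\item Prediction is ideal, as in \cite{dd}. At time $t$, $ONU_i$ knows its own arrivals up to $t+\tau$. The protocol starts at time $-\tau$ with empty buffers.
\item An ONU is awake on a locally finite union of disjoint closed intervals, which may be single instants. Only awake ONUs transmit, at total rate at most $1$.
\item The OLT and the awake ONUs exchange information instantly and at no cost. A sleeping ONU cannot be reached. It wakes by a rule fixed when it fell asleep, which may use the clock and its own predicted arrivals. All decisions are deterministic.
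\end{itemize}
These assumptions admit ONU-assisted protocols, OLT-assisted protocols and any mixture of the two.

The \emph{cost} $E(T)$ is the number of wake-ups plus the total awake time, summed over the ONUs, up to time $T$. We write $V(T)$ for the volume that has arrived by then. A protocol is \emph{lossless} at load $\rho$ if no buffer overflows on any traffic of load $\rho$. The optimal power is
\begin{equation}
P^*(N,\tau,\rho)=\inf_{\text{lossless}}\ \sup_{\text{traffic}}\ \limsup_{T\to\infty}\frac{E(T)}{T}.
\end{equation}
Transmission requires being awake, so every lossless schedule satisfies
\begin{equation}\label{triv}
E(T)\ge V(T)-N.
\end{equation}

The cost measures energy above the \emph{sleep floor}, which is the consumption of $N$ ONUs in their deepest mode. Doze mode keeps the receiver on and counts as awake. For fixed hardware, this energy is $\Omega(E(T))$ whichever modes are used, and $O(E(T))$ if sleeping ONUs use the deepest one. A sleep-to-wake-up time $T_{sw}$ is accommodated by predicting $T_{sw}$ further ahead, starting each wake-up early, and staying on through gaps shorter than $T_{sw}$.

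\begin{theorem}\label{main}
Let $N\ge1$, $\tau\ge0$ and $M=16+N/(1+\tau)$. If $1-(\log M)^{-8}\le\rho\le1$ then
\[
P^*(N,\tau,\rho)=\Theta\Big(\frac{\log^2M}{\log\log M}\Big),
\]
with absolute constants.
\end{theorem}

\begin{theorem}\label{slack}
For $0<\rho<1$ and every $N$, there is a protocol without prediction that is lossless at load $\rho$ and satisfies $E(T)\le16V(T)/(1-\rho)^2$. Conversely, if $1/2\le\rho<1$ and $\Lambda=\min\{\log M,(1-\rho)^{-1/8}\}$ then $P^*(N,\tau,\rho)=\Omega(\Lambda^2/\log(2\Lambda))$.
\end{theorem}

\section{Protocol description}\label{prot}
We first give a mechanism that keeps data ready for transmission while almost all of its owners sleep. The protocol is then built from it.

\subsection{Appointment lines}
A \emph{line} holds items of a common size $\delta$. Each item belongs to an ONU and is inserted while that ONU is awake. An item is either \emph{present}, in which case its owner stays awake, or \emph{booked} for an appointment, at which its owner will wake. Present items are sent one at a time, in order.

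The following rule is applied to an item on insertion and at each of its appointments. If the unsent volume of the present items is below $\delta$, the item becomes present. Otherwise it is booked for $\delta$ after the last pending appointment, or for $\delta$ from now if none is pending.

\begin{lemma}\label{line}
A nonempty line can use any share of the link offered to it. Apart from insertions, its cost is at most $2+1/\delta$ times the time for which it is nonempty.
\end{lemma}
\begin{proof}
Pending appointments are spaced exactly $\delta$ apart. After each application of the rule, the present volume is at least $\delta$ and the next appointment, if any, is at most $\delta$ away. The present volume falls at rate at most $1$, so it lasts until that appointment. This proves the first statement.

At most two items are present at once. Appointments are at least $\delta$ apart, and the line is nonempty during the time $\delta$ before each one. This gives the cost.
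\end{proof}

A line can be cancelled at a time known in advance. The owners then ignore their remaining appointments.

\subsection{The seat protocol}\label{seat}
Until the end of Section~\ref{pow}-B, data is measured in \emph{cells} and time in cell transmission times, unless stated otherwise. The number of cells per buffer is fixed later. Let
\[
R=2^r\ge64,\qquad s=r+35.
\]
We define a protocol $\Pi_d$ for $R^d$ ONUs at load $1$, without prediction. Under $\Pi_0$, the single ONU wakes when it holds one cell and sends at full rate until it is empty.

For $d\ge1$, put
\[
n=R^d,\qquad m=n/R,\qquad H=3m.
\]
Protocol $\Pi_d$ simulates $\Pi_{d-1}$ on $m$ virtual ONUs, called \emph{seats}. A seat has at most one \emph{occupant}. The arrivals of a seat are those of its occupant, and a vacant seat has none. An occupant follows the wake-up rule of its seat and is awake whenever the seat is. Occupants enter and leave while awake, so the state of the seat can be handed over through the OLT, which also simulates the vacant seats.

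The content of $ONU_i$ is divided as $q_i=x_i+y_i+z_i+u_i$ (refer to Table~\ref{not}). There is a \emph{fine line} with item size $1/R$ and a \emph{coarse line} with item size $1$. Time is divided into \emph{periods} of length $n$. The rules are the following.

\begin{table}[t]
\caption{Parts of the content of $ONU_i$ under $\Pi_d$}\label{not}
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Description}\\\hline
$x_i$&Settled data, including its unsent coarse items\\
$y_i$&Its unsent data in the fine line\\
$z_i$&Unreported data, at most $1/R$\\
$u_i$&Unsent data received since it took its present seat\\\hline
\end{tabular}
\end{table}

\subsubsection*{\textbf{Rule 1 (reports)}}
Arrivals of a non-occupant enter $z_i$. When $z_i$ reaches $1/R$, the ONU wakes and turns this data into a \emph{token}. The first $3n$ tokens of a period, of total volume $H$, are settled at once, that is, added to their owners' $x_i$. Later tokens of the period are inserted into the fine line.

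\subsubsection*{\textbf{Rule 2 (seats)}}
A non-occupant whose content reaches $s$ wakes and takes a vacant seat. Its arrivals then enter $u_i$. An occupant whose content falls to $s-1$ leaves its seat. It adds $u_i$ to $z_i$ and cuts as many tokens as possible from $z_i$, which are treated as in Rule~1. The simulated content of the seat is left unchanged.

\subsubsection*{\textbf{Rule 3 (service)}}
Service that $\Pi_{d-1}$ gives to a seat is applied to $u_i$ of its occupant, as far as there is such data to send. All capacity not used in this way goes to the fine line or, if that is empty, to the coarse line.

\subsubsection*{\textbf{Rule 4 (roll call)}}
At each period boundary both lines are cancelled and every $y_i$ is settled. All ONUs with $x_i\ge1$ then wake. The OLT repeatedly selects one cell from the ONU with the most unselected settled data. It stops when $3H$ cells are selected or when no ONU has a whole unselected cell. The selected cells form the new coarse line.

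\smallskip
The parts of $q_i$ change during sleep only through arrivals and period boundaries, so a sleeping ONU can follow these rules unaided.

The coarse line is cheap, and every depth of the recursion can afford to run one at all times. The fine line is expensive, but it runs only at a depth that is itself receiving much traffic. Each arrival is received at only one depth.

\section{Calculation of buffer occupancy}\label{buf}
\begin{lemma}\label{occ}
Under $\Pi_d$, a vacant seat exists whenever Rule~2 needs one, every ONU holds at most $1+ds$ cells, and the total content is at most $2R^d$.
\end{lemma}
\begin{proof}
The case $d=0$ is clear. Let $d\ge1$. The seats receive traffic of load $1$, so the lemma applies to them by induction. We derive bounds that hold up to and including the first time at which a seat is lacking, and then show that this time does not exist.

\emph{Unsettled data.} An occupant starts with $u_i=0$, and by Rule~3 its $u_i$ never exceeds the content of its seat. Thus $\sum_iu_i\le2m$. Let $Y=\sum_i(y_i+z_i+u_i)$. When the fine line is empty, $Y\le n/R+2m=H$. When it is nonempty, data counted in $Y$ is sent at rate $1$, so $Y$ does not increase. Since $Y$ has no upward jumps,
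\begin{equation}\label{Y}
Y\le H\quad\text{at all times}.
\end{equation}
Hence the volume $I$ settled in a period is at most $2H$: at most $H$ by Rule~1, and at most $H$ at the closing boundary.

\emph{Settled data.} Put $G_\theta=\sum_i(x_i-\theta)^+$. We show that at the start of every period
\begin{equation}\label{G}
G_\theta+Y\le n2^{-\theta}+9H\quad\text{for all integers }\theta\ge0.
\end{equation}
This holds initially. Assume it at the start of a period, fix $\theta$, and let $c$ be the volume sent from the coarse line in that period. Write $\Delta$ for the change over the period.

\textbf{Case 1:} $3H$ cells were selected, and each selection left its ONU with at least $\theta$ unselected settled data. Then all coarse service reduces $G_\theta$, so
\[
\Delta(G_\theta+Y)\le I-c+\Delta Y.
\]
The right side is the change in total content. If the coarse line never empties, the link is fully used and this change is at most $0$. If it empties, then $c=3H\ge I+\Delta Y$. In both cases eq.~(\ref{G}) is preserved.

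\textbf{Case 2:} otherwise. At some point of the selection, every ONU had less than $\theta+1$ unselected settled data. Therefore $G_{\theta+1}\le3H$ at the start of the period. For $\theta\ge1$, convexity of $G_\theta$ in $\theta$ gives
\[
G_\theta\le\tfrac12(G_{\theta-1}+G_{\theta+1})\le n2^{-\theta}+6H.
\]
For $\theta=0$ the same bound follows from $G_0\le n+G_1$. During the period $G_\theta$ grows by at most $2H$. Together with eq.~(\ref{Y}), this gives eq.~(\ref{G}).

\emph{Total content and seats.} Before the closing boundary of a period, at most $H$ is settled. So at all times
\[
\sum_i(q_i-\theta)^+\le n2^{-\theta}+11H=n2^{-\theta}+33m.
\]
With $\theta=0$, the total content is at most $n+33m\le2n$. With $\theta=r$, at most $m$ ONUs have $q_i\ge r+34=s-1$. These include all occupants and any ONU asking for a seat, so a seat is never lacking. Finally, $x_i+y_i+z_i$ does not grow while $ONU_i$ is seated. It is therefore always at most $s$, and $u_i\le1+(d-1)s$.
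\end{proof}

\section{Calculation of average power}\label{pow}
\subsection{Full load without prediction}
\begin{lemma}\label{cost}
If $V$ cells have arrived, the cost of $\Pi_d$ so far is at most $(sR^2+4d)V+2R^d$.
\end{lemma}
\begin{proof}
The cost of $\Pi_0$ is at most $2V$. For $d\ge1$, let $D$ be the volume that arrived at non-occupants, so that the seats received $V-D$. We bound the cost that is not due to the seats being awake.

Before each seating, the ONU receives at least one cell as a non-occupant. Thus there are at most $D$ seatings. Each departure from a seat moves at most $s-1$ cells out of $u_i$. The total volume of tokens is therefore at most $sD$, and Rule~1 causes at most $sRD$ wake-ups.

The fine line is used only in periods that produce tokens of volume above $H$. There are at most $sD/H$ such periods. By Lemma~\ref{line}, the fine line costs at most
\[
(2+R)\,n\cdot sD/H\le sR^2D/2.
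\]
While the coarse line is nonempty the link is fully used. This lasts at most $V$ in total, so the coarse line costs at most $3V$.

It remains to count the roll calls, each of which costs at most $n$. There are at most $V/n$ completed periods in which the coarse line is never empty, so their opening roll calls cost at most $V$. In any other completed period, all $c$ selected cells are sent. If $c=3H$, the roll call cost at most $n\le Rc$. If $c<3H$, every ONU that attended supplied a cell, so it cost at most $c$. All settled data comes from tokens, so these roll calls cost at most $sRD$ in total. The current period adds at most $n$.

The sum is at most $sR^2D+4V+n$. Adding the cost of $\Pi_{d-1}$ on volume $V-D$ completes the induction.
\end{proof}

Choose $R$ to be the least power of two that is at least $\max\{64,(\log M)^{1/3}\}$. Then $sR^2=O(\log M/\log\log M)$.

Suppose that $\tau\le2$, and ignore the prediction. Take $d=\lceil\log_RN\rceil$, adding dummy ONUs without traffic if necessary. Divide each buffer into $K=1+ds=O(\log M)$ cells. By Lemma~\ref{occ}, $\Pi_d$ is lossless. As $d=O(\log M/\log\log M)$, Lemma~\ref{cost} gives, in the original units,
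\begin{equation}\label{up}
E(T)\le O\Big(\frac{\log^2M}{\log\log M}\Big)V(T)+2R^d.
\end{equation}

\subsection{Full load with prediction}
Let $\tau>2$. Prediction will replace the innermost depths of the recursion. Put $d_0=\lfloor\log_R\tau\rfloor$ and $d=\max\{d_0,\lceil\log_RN\rceil\}$, so that $d-d_0=O(\log M/\log\log M)$. The horizon $\tau$ is always stated in the original time unit.

Replace $\Pi_{d_0}$ by the rule that serves each of its $R^{d_0}$ seats at exactly its arrival rate, and build $\Pi_d$ on top of it. These seats hold no data. The proof of Lemma~\ref{occ} therefore bounds every content by $K=(d-d_0)s=O(\log M)$. Divide each buffer into $K+2$ cells.

Call a real ONU \emph{direct} while a chain of occupancies links it to one of these seats. If $d=d_0$, all ONUs are direct. The service of a direct ONU has a \emph{direct part}, equal to its arrival rate, and a remainder that comes from lines. We avoid keeping ONUs awake for the direct part in two steps.

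\subsubsection*{\textbf{Rehearsal}}
At time $t$, the network runs the protocol on the traffic $a_i(t+\tau/2)$ as bookkeeping only. Time is divided into \emph{frames} of length $\tau/2$. Direct service cancels the arrivals exactly, so it changes no content and triggers no rule. The OLT needs only its rate, in order to know the capacity left for the lines.

An ONU therefore reports its rehearsal traffic for the rest of the frame when it becomes direct, at which time it is awake by Rule~2. It reports again at every frame boundary while it remains direct. The horizon $\tau$ suffices for these reports. Apart from them, the proof of Lemma~\ref{cost} bounds the cost of the rehearsal by $(sR^2+4(d-d_0))V+2R^d$.

\subsubsection*{\textbf{Execution}}
Service that came from lines is carried out $\tau/2$ after it was rehearsed. For this, each ONU repeats its rehearsed awake intervals, which at most doubles the cost.

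Direct service is carried out with the same delay and the same total rate, but in a different order. At the end of a frame, the OLT cuts the direct service of each ONU in that frame into consecutive pieces of one cell, the last possibly shorter. The \emph{window} of a piece is the time interval over which it was rehearsed. The rehearsal completes every piece within its window, on a server whose speed is the total direct rate.

Whenever such a preemptive schedule exists, earliest-deadline-first also completes every piece within its window \cite{horn}. (Measuring time by cumulative capacity makes the speed constant.) That rule serves one piece at a time and switches only when a piece is released or completed. All ONUs that were direct in the frame wake at its end and receive this schedule.

The cumulative service offered to an ONU now differs from its delayed rehearsal by at most one cell. Its arrivals minus its offered service thus stay in $[-1,K+1]$. Service offered to an empty buffer is skipped, so the real content is at most $K+2$ and nothing is lost.

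At most $R^{d_0}\le\tau$ ONUs are direct at the start of a frame. Each seating makes at most one more ONU direct. There are at most $V$ seatings over all depths, since the volumes $D$ of Lemma~\ref{cost} sum to at most $V$. The frame reports and the direct service therefore cause $O(V)$ wake-ups plus $O(\tau)$ per frame, and keep one ONU awake at a time. In the original units this adds $O(K+2)$ to the power. The total power is
\[
O\big((K+2)(sR^2+d-d_0)\big)=O\Big(\frac{\log^2M}{\log\log M}\Big).
\]
With eq.~(\ref{up}), this proves the upper bound of Theorem~\ref{main}.

\subsection{Load below one}
We return to the original units. Let $\gamma=\sqrt\rho$, and divide each buffer into layers of size $\delta_\ell=(1-\gamma)\gamma^\ell$, $\ell\ge0$. Arrivals enter the lowest layer that is not currently an item. When layer $\ell$ fills, the ONU wakes and inserts it into line $\ell$, whose item size is $\delta_\ell$. The layer reopens once the item has been sent. The link serves the nonempty line of highest index.

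Let $V_\ell$ be the volume that has entered layers of index at least $\ell$ by time $T$. Some line of index at least $\ell$ is nonempty for a total time of at most $V_\ell$, since the link then sends such data at rate $1$. Data enters a layer above $\ell$ only while line $\ell$ is nonempty. Hence $V_{\ell+1}\le\rho V_\ell$, and $V_\ell\le\gamma^{2\ell}V(T)$.

In particular $V_\ell<\delta_\ell$ for large $\ell$, so only finitely many layers are used by time $T$ and no data is lost. Line $\ell$ has at most $V_\ell/\delta_\ell$ insertions. By Lemma~\ref{line},
\[
E(T)\le\sum_{\ell\ge0}\frac{4V_\ell}{\delta_\ell}\le\frac{4V(T)}{(1-\gamma)^2}\le\frac{16V(T)}{(1-\rho)^2}.
\]
This proves the first part of Theorem~\ref{slack}.

\section{Calculation of the lower bound}\label{low}
Fix a protocol that is lossless at load $\rho$. We construct the traffic step by step. Since the protocol is deterministic, the outcome is one fixed traffic pattern.

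The idea is to find a large group of ONUs with nearly equal contents, and to attack a small subgroup recursively. If the rest of the group keeps waking meanwhile, its cost adds to the recursive cost. If it does not, we can raise the group while it sleeps, and the buffer limits how often that can happen.

\subsection{Heights and charges}
Let $L=2^\sigma$ with an integer $\sigma\ge13$, and assume $1-\rho\le L^{-8}$. Rescale data and time so that a buffer has size $L$, the link has rate $1$ and the horizon is $L\tau$.

The \emph{height} $\tilde q_i$ of $ONU_i$ is its content plus the data due to arrive within the horizon. To \emph{feed} an ONU at time $t$ is to choose its arrival rate at time $t+L\tau$. Heights rise by feeding and fall by transmission. Losslessness implies
\begin{equation}\label{cap}
\sum_i(\tilde q_i-L)^+\le L\tau.
\end{equation}

The \emph{charge} of an ONU in a window $[t,t+v)$ is the number of endpoints of its awake intervals in the window, plus $1/L$ times its awake time there. Charges add over windows and over ONUs, and their total is at most twice the cost in the original units. We use two facts.
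\begin{itemize}
\item If $v\ge L$, an ONU that is awake at some instant of the window is charged at least $1$. Indeed, the awake interval either has an endpoint in the window or covers it.
\item Given the feeding before $t$, whether an ONU is awake at some instant of the window depends only on how \emph{that ONU} is fed in the window. This holds because a sleeping ONU cannot be reached.
\end{itemize}

Put $J=\lceil4L/\sigma\rceil$, $k_0=\lceil\tau\rceil+1$, $k_j=k_0L^{9j}$, $T_j=k_jL^2$, and
\[
g(j,h)=\frac18\Big(j-\frac{2L-h}{\sigma}\Big).
\]

\subsection{The recursive traffic}
\begin{lemma}\label{adv}
Let $0\le j\le J$ and $h\ge0$ be integers. After any finite history, let $S$ be a set of $k_j$ ONUs whose heights are all at least $h$. Then one can feed $S$ alone, at total rate $\rho$ for time $T_j$, so that $S$ is charged at least $g(j,h)T_j$.
\end{lemma}
\begin{proof}
By eq.~(\ref{cap}), fewer than $k_0$ ONUs have height above $2L$. Hence $h\le2L$. Write $g=g(j,h)$. If $g\le0$, which includes the case $j=0$, feed $S$ evenly. Otherwise we use induction on $j$, and note that $g+1/16\le L$. Put
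\[
k=k_j,\quad n=k/L^6,\quad v=k/L^7,\quad m=k/L^9.
\]
Then $m=k_{j-1}$ and $v=T_{j-1}\ge L$. We feed in $L^9$ \emph{rounds} of length $v$.

\emph{The group and its floor.} At least $k/2$ members of $S$ have heights in $[h,2L]$. So there are an integer $\theta_0\ge h-1$ and a set $F\subseteq S$ of at least $k/(6L)$ ONUs with heights in $[\theta_0+1,\theta_0+2)$. Define
\[
W(\theta)=\sum_{i\in F}(\tilde q_i-\theta)^+.
\]
We maintain an integer \emph{floor} $\theta$, initially $\theta_0$. A member of $F$ is \emph{low} if its height lies in $[\theta,\theta+3/2]$. Let $b=2\sigma+1$. Before each round, raise the floor in unit steps until either $\theta=\theta_0+b$ or at least $2n$ members are low. Then let $C$ be the set of the $m$ highest members of $F$.

Each round will either feed $C$ alone, or feed $n$ low members at rate $\rho/n$ each. We first check that, for any such choices, the following statements hold between rounds.
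\begin{itemize}
\item[(a)] At most $m$ members of $F$ have height above $\theta+2$.
\item[(b)] The set $C$ contributes at most $v/8$ to $W(\theta)$, and $W(\theta)\le3k$.
\item[(c)] $W(\theta)\ge15n$, and every member of $C$ has height above $\theta$.
\end{itemize}

Statement (a) holds initially and survives a rise of the floor. Feeding low members raises each of them by at most $v/n\le1/2$. Feeding $C$ also preserves (a), because $C$ contains every member above $\theta+2$.

For (b), eq.~(\ref{cap}) and $\theta\ge-1$ bound the contribution of $C$ by $m(L+1)+L\tau\le3mL\le v/8$. By (a), each other member contributes at most $2$.

In (c), the first assertion implies the second: as $15n>v/8$, some member outside $C$ is above $\theta$. So, as long as (c) holds, a round feeds only members that start it at height at least $\theta$. The set of all such members receives $\rho v$ and sends at most $v$. Hence a round lowers $W(\theta)$ by at most $(1-\rho)v$, and all rounds together lower it by at most
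\begin{equation}\label{erode}
(1-\rho)T_j\le n.
\end{equation}
Let $w_p=4^{-p}k/(6L)$. For $p\le b$ we have $w_p\ge k/(24L^5)\ge16n$. We claim that $W(\theta)\ge w_p$ when the floor becomes $\theta_0+p$. This is true for $p=0$. When the floor is raised again, $W(\theta)\ge w_p-n$ by eq.~(\ref{erode}), and the low members contribute less than $3n$. Every member above $\theta+3/2$ satisfies $\tilde q_i-\theta-1\ge(\tilde q_i-\theta)/3$. Therefore
\[
W(\theta+1)\ge(w_p-4n)/3\ge w_p/4.
\]
This proves the claim and, with eq.~(\ref{erode}), statement (c).

\emph{The rounds.} Let $Q$ be the set of members of $F\setminus C$ that would be awake at some instant of the coming round if they were not fed. Call a low member \emph{responsive} if it would be awake at some instant of the round when fed at rate $\rho/n$. Both notions are well defined by the second fact above. We use the first case that applies.

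\textbf{Case 1:} $\theta=\theta_0+b$. By (c), all heights in $C$ are at least $h+2\sigma$. Apply the induction hypothesis to $C$. The charge is at least
\[
g(j-1,h+2\sigma)v=(g+1/8)v.
\]

\textbf{Case 2:} $|Q|\ge v/4$. All heights in $C$ are at least $\max\{h-1,0\}$. Apply the induction hypothesis to $C$. The members of $Q$ are not fed, so each is charged at least $1$. Since $Q$ and $C$ are disjoint, the charge is at least
\[
\Big(g-\frac18-\frac1{8\sigma}+\frac14\Big)v\ge\Big(g+\frac1{16}\Big)v.
\]

\textbf{Case 3:} at least $n$ low members are responsive. Feed $n$ of them. The charge is at least $n=Lv\ge(g+1/16)v$.

\textbf{Case 4:} otherwise. There are at least $2n$ low members, so at least $n$ are not responsive. Feed $n$ of these. They sleep through the round and add $\rho v$ to $W(\theta)$. Any member of $F$ that transmits is unfed, and so belongs to $Q\cup C$. Such a member can lose at most its whole contribution to $W(\theta)$. By (a) and (b), $W(\theta)$ grows by at least
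\[
\rho v-2|Q|-v/8\ge v/4.
\]

\emph{The total charge.} By (b) and eq.~(\ref{erode}), rounds of Case~4 last at most $4(3k+n)\le16k$ in total at any one floor. They occur at no more than $b$ floors. All other rounds are charged at rate at least $g+1/16$. The total charge is therefore at least
\[
\Big(g+\frac1{16}\Big)(T_j-16bk)\ge gT_j+\frac{kL^2}{16}-16bkL\ge gT_j,
\]
where the last step uses $L\ge256(2\sigma+1)$ for $\sigma\ge13$.
\end{proof}

\subsection{Completion of the proofs}
We have $k_J\le2(1+\tau)2^{37L}$. Thus $N\ge k_J$ whenever $L\le(\log M)/38$. In that case, apply Lemma~\ref{adv} again and again to a fixed set of $k_J$ ONUs, with $j=J$ and $h=0$. Since $g(J,0)\ge L/(4\sigma)$, the charge per original time unit is at least $L^2/(4\sigma)$. Hence
\begin{equation}\label{lb}
P^*(N,\tau,\rho)\ge\frac{L^2}{8\log L}.
\end{equation}

Take $L$ to be the largest power of two not exceeding $\min\{(\log M)/38,(1-\rho)^{-1/8}\}$, where the second term is infinite if $\rho=1$. If this minimum is below $2^{13}$, use instead $P^*\ge\rho\ge1/2$, which follows from eq.~(\ref{triv}). This proves the lower bounds of Theorems~\ref{main} and \ref{slack}.

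\section{Result and discussion}\label{disc}
\subsection{Comparison with the offline optimum}
A lossless protocol is \emph{$c$-competitive} if, for every traffic pattern and every $T$, its cost is at most $c$ times that of the best lossless offline schedule with the same buffers, plus a constant depending only on $N$ and $\rho$.

\begin{corollary}
Without prediction, the optimal deterministic competitive ratio at load $1$ is $\Theta(\log^2N/\log\log N)$ as $N\to\infty$. At load $\rho<1$ it is at most $16/(1-\rho)^2$.
\end{corollary}
\begin{proof}
The upper bounds follow from eq.~(\ref{triv}), eq.~(\ref{up}) and Theorem~\ref{slack}. An offline schedule may imitate the protocol with horizon $\tau=N$, whose power is $O(1)$. The lower bound then follows from Theorem~\ref{main} with $\tau=0$.
\end{proof}

\subsection{Design insights}
\subsubsection{Effect of prediction}
At full load, a horizon $\tau\le N^{1-c}$ with fixed $c>0$ improves the optimal power by at most a constant factor. The power stays bounded as $N$ grows if and only if $\tau=\Omega(N)$. The relevant time scale is thus the time needed to empty all the buffers of the network.

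\subsubsection{Effect of a wake-up receiver}
Suppose that the OLT can wake any ONU, as in \cite{drd}, and count the extra receiver in the sleep floor. Let each ONU report after every cell of arrivals, and let the OLT serve one cell from the largest reported queue in every cell time. With estimates that err by at most $c$ cells, this greedy rule has backlog $(c+1)\ln N+O(c+1)$ \cite[Theorem~6]{jkl}. So $O(\log N)$ cells per buffer suffice, and the power is $O(\log N)$. By Theorem~\ref{main}, at full load and without prediction, the receiver saves a factor $\Omega(\log N/\log\log N)$ that no deterministic lossless protocol can recover without it.

\subsubsection{Effect of coordination}
Prediction cannot replace the exchange of information among awake units.

\begin{claim}
Let $N$ be even. Suppose that the awake times of each ONU depend only on its own traffic, possibly on all of its future. If the protocol is lossless at load $1$, its worst-case power is at least $N/4$, however the OLT shares the link.
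\end{claim}
\begin{proof}
Let $A_i$ be the awake set of $ONU_i$ when it receives the constant rate $2/N$. Give this rate to any $N/2$ ONUs and no traffic to the others. The total rate is $1$, so the time during which all the chosen ONUs sleep is at most $N/2$. There are finitely many choices. Hence, outside a set of finite measure, every instant lies in more than $N/2$ of the sets $A_i$. Split the ONUs into two halves. For one of them, the upper limit of the average number awake is at least $N/4$.
\end{proof}

\subsection{Scope of the results}
The theorems are scaling laws. The constants in eq.~(\ref{lb}) and its conditions are far too large to give numerical guidance for deployed networks. The model omits down-stream traffic, delay bounds, guard times and propagation delays, and the proposed protocols need changes at the OLT. Two questions remain open: the exact dependence on $1-\rho$ between the bounds of Theorem~\ref{slack}, and the optimal power of randomized protocols.

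\section{Conclusion}\label{conc}
In a fluid model of an EPON with free control messages, the least worst-case power above the sleep floor of a deterministic lossless protocol at full load is $\Theta(\log^2M/\log\log M)$, with $M=16+N/(1+\tau)$. One factor $\log M$ is the familiar price of not knowing the future traffic. The remaining factor arises because sleeping ONUs cannot be called, so that many groups of them must keep waking in case they are needed. A fixed amount of spare capacity, or a prediction horizon linear in $N$, removes both factors.

\begin{thebibliography}{99}
\bibitem{dd} S. Dutta and G. Das, ``Design of energy-efficient EPON: a novel protocol proposal and its performance analysis,'' arXiv:1812.08605, 2018.
\bibitem{drd} S. Dutta, D. Roy, and G. Das, ``A 1-approximation algorithm for energy-efficient TDM-PON guaranteeing SLA of up-stream and down-stream traffic,'' arXiv:1902.04004, 2019.
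\bibitem{ds} P. Dietz and D. Sleator, ``Two algorithms for maintaining order in a list,'' in \emph{Proc. ACM STOC}, 1987.
\bibitem{adler} M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson, ``A proportionate fair scheduling rule with good worst-case performance,'' in \emph{Proc. ACM SPAA}, 2003.
\bibitem{jkl} K. Jasi\'nska, J. Kuszmaul, and G. Lee, ``The semi-oblivious cup game: an imperfect information setting,'' arXiv:2602.18610, 2026.
\bibitem{bfk} M. A. Bender, M. Farach-Colton, and W. Kuszmaul, ``Achieving optimal backlog in multi-processor cup games,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{yrt} R. Yim, M. Rosenblum, and V. Tarokh, ``Delay bounds for packetizing time-varying fluid policies with speedup and lookahead in single server systems,'' in \emph{Proc. IEEE INFOCOM}, 2005.
\bibitem{chlebus} B. S. Chlebus, E. Hradovich, T. Jurdzi\'nski, M. Klonowski, and D. R. Kowalski, ``Energy efficient adversarial routing in shared channels,'' arXiv:1810.11441, 2018.
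\bibitem{realloc} M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, and S. Gilbert, ``Reallocation problems in scheduling,'' arXiv:1305.6555, 2013.
\bibitem{ssx} J. Spencer, M. Sudan, and K. Xu, ``Queuing with future information,'' \emph{Ann. Appl. Probab.}, vol. 24, 2014.
\bibitem{horn} W. A. Horn, ``Some simple scheduling algorithms,'' \emph{Naval Res. Logist. Quart.}, vol. 21, pp. 177--185, 1974.
\end{thebibliography}

\end{document}
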